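# Kernel Recombination Converges Across Batches: Sharp Rates for Batch Bayesian Quadrature without a Monte Carlo Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch Bayesian quadrature estimates model evidence from likelihood evaluations made in parallel. The BASQ algorithm of Adachi et al. obtains each batch by recombining $N$ random candidates into $n$ points. Its guarantee covers a single batch and contains a Monte Carlo term of order $N^{-1/2}$. We analyse the whole run, with $n$ and $N$ fixed and an arbitrary recombination solver. When the kernel mean is one of the test functions, the single-batch bound improves and precisions add over batches. With uncertainty sampling and kernel eigenvalues of order $j^{-\beta}$, the expected integral variance after $T$ batches is $\mathcal O(N(nT)^{-\beta})$ plus an exponentially decaying term. The underlying spectral bound is sharp up to an absolute constant. For a Gaussian prior and squared exponential kernels, we also allow square-root warping and hyperparameter updates, with no change to the algorithm. The number of rounds needed for a small tolerance $\varepsilon$ is then $\mathcal O(n^{-1}\log^d(1/\varepsilon))$, which is the optimal order.

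## 1 Introduction

Comparing scientific simulators by their Bayesian evidence requires integrating an expensive likelihood. Bayesian quadrature (BQ) reduces the number of evaluations by modelling the likelihood with a Gaussian process (GP). Batch BQ also lets those evaluations run in parallel.

Adachi et al. [1] introduced Bayesian alternately subsampled quadrature (BASQ) for this purpose. Each round draws a pool of candidates, compresses it by kernel recombination, evaluates the likelihood and refits the GP. Their Theorem 1 bounds the integral variance after one round of vanilla BQ. It does not show that further rounds help, and it certifies variance $\varepsilon$ only for pools of size of order $1/\varepsilon$. They leave repeated batches and hyperparameter updates as open problems.

This paper treats both. The main difficulty is that a pool has many recombinations, and the solver chooses one after seeing every candidate. The selected points are therefore neither independent samples nor maximisers of an acquisition function. Our bounds hold for every such choice.

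## 2 Background

**Vanilla Bayesian quadrature.** Let $f$ be a probability density on $\mathbb R^d$, let $\ell$ be a GP with kernel $K$, and put $Z_f=\int\ell f$. Kernels are measurable, their reproducing kernel Hilbert spaces (RKHSs) are separable, and observations are noise-free. Write $\mathbf X_t$ for the nodes after $t$ batches and $C_t$ for the posterior covariance given $\mathbf X_t$. The initial set $\mathbf X_0$ is fixed and finite. Define
$$
u_t(x)=C_t(x,x),\qquad \mu_t(x)=\int C_t(x,y)f(y)\,dy,\qquad v_t=\int\mu_tf,\qquad \tau_t=\int u_tf .
$$
Then $v_t=\operatorname{var}[Z_f\mid\mathbf X_t]\le\tau_t$. The posterior variance is the least squared worst-case error over all weights [13]. Hence every quadrature rule $Q$ supported on the next batch satisfies
$$
v_{t+1}\le v_t-2Q(\mu_t)+(Q\otimes Q)(C_t). \tag{1}
$$

**Warped Bayesian quadrature.** WSABI-L [9] writes the likelihood as $\alpha+\tilde\ell^2/2$ and places the GP on $\tilde\ell$. With prior $\pi$, and $m_t$ the posterior mean of $\tilde\ell$, it reports the variance
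$$
V_t=\iint m_t(x)C_t(x,y)m_t(y)\,\pi(x)\pi(y)\,dx\,dy\le\int m_t^2u_t\pi .
$$
Formally setting $m_t\equiv1$ gives the vanilla variance.

**Kernel recombination.** Draw $x_1,\dots,x_N$ independently from a density $g_t$ that is positive wherever $u_tf$ is. Put $\lambda_t=f/g_t$ on $\{g_t>0\}$, put $\lambda_t=0$ elsewhere, and let
$$Q_{\rm rec}(h)=\frac1N\sum_{i=1}^N\lambda_t(x_i)h(x_i).$$
Before drawing, split $C_t=K_0+K_1$ into two kernels, and fix at most $n-1$ test functions whose span contains the RKHS of $K_0$. Write $k_1(x)=K_1(x,x)$.

A *proper recombination* is a rule $Q_{\rm quad}$ with nonnegative weights on $n$ candidates such that

- $Q_{\rm quad}=Q_{\rm rec}$ on constants and on the test functions;
- $Q_{\rm quad}(\sqrt{k_1})\le Q_{\rm rec}(\sqrt{k_1})$.

One exists by linear programming [11]. As in [1], zero weights are allowed and all $n$ points are evaluated.

**The single-batch guarantee.** Let $\Gamma_t=\int\lambda_tu_tf-v_t$. Theorem 1 of [1] states that a proper recombination satisfies
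$$
\mathbb E\sqrt{v_1}\le2\Big(\int k_1f\Big)^{1/2}+\sqrt{\Gamma_0/N}. \tag{2}
$$

## 3 Related works

**Kernel quadrature.** Hayakawa et al. [12] sharpened the Nyström part of (2), working with $\int\sqrt{k_1}f$, but kept the factor 2 and the Monte Carlo term. Hayakawa [10] reweights an entire pool and obtains error close to $N^{-1}$ under exponential eigenvalue decay.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of the kernel integral operator on $L^2(f)$. With $m$ freely designed nodes, squared error $\mathcal O(m^{-1}\sum_{j>cm}\sigma_j)$ is attainable [6], even with positive weights [19]. This order cannot be improved in general, so it is our benchmark. Those constructions use the eigenfunctions and a prescribed subsampling procedure, and they do not apply to the batches of BASQ.

**Adaptive Bayesian quadrature.** Kanagawa and Hennig [15] analyse sequential methods with a fixed kernel on a compact domain. Each node must nearly maximise an acquisition function whose adaptive factor is bounded away from zero. Karvonen and Santin [16], building on Li and Siegel [18], obtain entropy-based and optimal Sobolev rates for sequential weak greedy rules. Recombination need not satisfy these greedy conditions. We borrow the projection step and reciprocal recursion of greedy approximation [2]. Counting rounds of large variance is a familiar device in GP bandits [14].

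**Random pivoting.** Sampling in proportion to the posterior variance is randomly pivoted Cholesky. It has been studied for quadrature [8] and in block form [21]. Its analysis through determinants and elementary symmetric polynomials comes from [4, 7, 5], and [5] allows approximate sampling probabilities. Our Lemma 2 adapts that argument. The additional step here is to show that a constant fraction of all nodes contributes to the determinant when each batch is chosen arbitrarily from a larger pool.

## 4 Proposed Analysis

### 4.1 General idea

**Matching the kernel mean.** We call a recombination *mean-matching* if $Q_{\rm quad}(\mu_t)=Q_{\rm rec}(\mu_t)$. This costs one test function, which is available from the kernel means that BQ already needs. It makes the expected recombination error orthogonal to $\mu_t$, so each batch adds precision to the earlier ones.

**Limiting the solver.** Put $\rho=N/n$. A solver has at most $(e\rho)^n$ subsets to choose from. This is too few for it to place half of its nodes, round after round, in sets of proposal probability much smaller than $\rho^{-2}$. The remaining nodes are informative, and determinant bounds limit how many informative nodes there can be.

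**Summary of contribution.** The table gives orders for the variance when $\sigma_j\lesssim j^{-\beta}$, except in the last row. The first two rows assume an ideal low-rank kernel $K_0$.

| Result | Setting | Order |
|---|---|---|
| Square of (2) | one batch | $n^{1-\beta}+N^{-1}$ |
| Theorem 1 | $T$ batches, $g_t=f$ | $(n^{1-\beta}+N^{-1})/T$ |
| Theorem 2 | uncertainty sampling, large $T$ | $N(nT)^{-\beta}$ |
| Theorem 3 and (8) | Gaussian kernel and prior, warping | $\exp(-c(nT)^{1/d})$ |

### 4.2 Algorithm

We study the following loop for $t=0,1,2,\dots$

1. From the past, choose the kernel, the proposal $g_t$ and the test functions.
2. Draw $N$ independent candidates from $g_t$.
3. Select $n$ of them by any measurable, possibly randomised, rule.
4. Evaluate the likelihood at these points and update the GP.

Each theorem says what it needs from steps 1 and 3. Conditioning on "the past" always includes step 1 of the current round. If a proposal has normalising constant zero, the relevant variance is already zero, and we sample from $f$ instead.

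## 5 Convergence analysis

All proofs are in the Appendix. The first theorem sharpens (2) and puts it in a form that can be iterated.

**Theorem 1.** *Let $K$ be fixed, with $\int\sqrt{K(x,x)}f(x)\,dx<\infty$. Suppose that every batch is a mean-matching proper recombination. With $k_1$ the residual diagonal of round $t$, set*
$$
\epsilon_t^2=\Big(\int\sqrt{k_1}\,f\Big)^2+\frac{\Gamma_t}{N}.
$$
*Then, for all $0\le S<T$,*
$$
\frac1{\mathbb E v_T}\ \ge\ \frac1{\mathbb E v_S}+\sum_{t=S}^{T-1}\frac1{\mathbb E\epsilon_t^2}, \tag{3}
$$
*with the conventions $1/0=\infty$ and $1/\infty=0$.*

For one batch and a given $K_0$, this yields $\mathbb Ev_1\le\int k_1f+\Gamma_0/N$. It bounds the second moment and removes the factor 2 from (2).

For many batches, take $n\ge2$ and $g_t=f$, and let $K_0$ be the rank-$(n-2)$ spectral truncation of $C_t$. Conditioning can only decrease eigenvalues, so
$$
\mathbb Ev_T\le\frac1T\Big(\sum_{j\ge n-1}\sigma_j+\frac{\tau_0}N\Big).
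$$

Uncertainty sampling gives a faster rate. To state it, define
$$
\gamma_q=\Big(\sum_{j_1<\dots<j_q}\sigma_{j_1}\cdots\sigma_{j_q}\Big)^{1/q}.
$$
If $\sigma_j=\mathcal O(j^{-\beta})$ with $\beta>1$, then $\gamma_q=\mathcal O(q^{-\beta})$ (Appendix A.4).

**Theorem 2.** *Let $K$ be fixed, with $\int K(x,x)f(x)\,dx<\infty$. Let $T\ge1$ and $q=\lceil nT/4\rceil$.*

*(a) Suppose $g_t=u_tf/\tau_t$. For every selection rule,*
$$
\mathbb Ev_T\le\mathbb E\tau_T\le2NT\gamma_q+2\tau_0\,e^{-T/(1800\rho^2)}. \tag{4}
$$
*If the batches are mean-matching proper recombinations, then*
$$
\mathbb Ev_{2T}\le4N\gamma_q+\frac{4\tau_0}T\,e^{-T/(1800\rho^2)}. \tag{5}
$$

*(b) Suppose $g_t=(1-r)f+r\,u_tf/\tau_t$, where $0<r<1$ and $rN\ge32$. If the batches are mean-matching proper recombinations and $u_t$ is also a test function, then*
$$
\mathbb Ev_{2T}\le6N\gamma_{\lceil T/2\rceil}+\frac{2\tau_0}T\,e^{-rNT/32}. \tag{6}
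$$

*(c) Bound (5) is sharp. There is an absolute constant $c>0$ such that, whenever $N\ge8n$, $n\ge\log N$ and $T\ge1$, some $K$, $f$ and solver satisfying the hypotheses of (5) have*
$$\mathbb Ev_{2T}\ge c\,(N\gamma_q+\tau_0/T).$$

The quality of $K_0$ does not enter these bounds, so there is no Nyström error term. For fixed $n$ and $N$, both (5) and (6) reach the benchmark order $m^{-\beta}$ in the total number $m$ of evaluations. Part (c), with $T$ large, shows that the factor $N$ is unavoidable if every solver is allowed.

We now allow warping and hyperparameter updates. Let $f=\pi$, and compute $C_t$ from a kernel $K^{(t)}$ that may depend on the whole past. No extra test function is needed. For the Gaussian case we take $\pi=\mathcal N(0,I)$, after an affine change of variables, and assume the following for some $B\ge1$ and all $t$.

- **(A1)** $K^{(t)}(x,y)=a_t\exp\big(-\tfrac12(x-y)^\top W_t^{-1}(x-y)\big)$, with $0<a_t\le B$ and $W_t\succeq B^{-1}I$.
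- **(A2)** Either $m_t\equiv1$, or $m_t$ has norm at most $B$ in the RKHS of $K^{(t)}$ and $\int|m_t|\pi\ge1/B$.
- **(A3)** $g_t$ is a mixture of densities proportional to $F^p\pi$, with $F\in\{1,\,m_t^2,\,u_t,\,m_t^2u_t\}$ and $p\in\{\frac12,1\}$.

Assumption (A3) covers the IVR and UB proposals of [1], with or without their factorisation trick, and their square-root proposal.

**Theorem 3.** *The following hold for every selection rule.*

*(a) Let $\pi$ be any density and $\bar K$ a fixed kernel with $\int\bar K(x,x)\pi(x)\,dx<\infty$. Suppose that $\bar K-K^{(t)}$ is a kernel, $|m_t|\le B$, and $g_t$ is proportional to $u_t\pi$ or to $m_t^2u_t\pi$. Then, with $\gamma_T$ computed from $\bar K$,*
$$\mathbb E\min_{t<T}V_t\le B^2NT\gamma_T.$$

*(b) Assume (A1)–(A3). There is $\kappa=\kappa(d,B)$ such that, for every $k\ge2+\log\rho$ and every integer*
$$
T\ \ge\ \kappa\log^d(\rho k)\Big(1+\frac{k^d}{n\log^dk}\Big), \tag{7}
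$$
*with probability at least $1-e^{-nT}$, fewer than $T$ rounds of the infinite run have $\tau_t>e^{-k}$.*

In part (b), $V_t\le B^3\tau_t$. Thus (7) bounds the time at which BASQ meets its stopping criterion. When also $k\ge\rho$, it suffices to have $T$ of order $k^d/n+\log^dk$, so the speed-up is linear in $n$ apart from the additive term.

If the hyperparameters are fixed, $N\le(nT)^b$ and $T\ge\kappa'\log^d(nT)$, we obtain
$$
\mathbb EV_T\le\kappa'\exp\big(-c(nT)^{1/d}\big), \tag{8}
$$
where $c,\kappa'>0$ depend only on $d,B,b$. For vanilla BQ, no choice of nodes improves the order of this exponent. Both statements are proved in Appendix A.4.

These bounds also control the true error. Suppose $\ell_{\rm true}=\alpha+\tilde\ell^2/2$ for a fixed $\alpha\ge0$. Suppose that $\tilde\ell\ge0$ has norm at most $B$ in each RKHS used and is positive at an initial node. Its interpolants $m_t$ have norm at most $B$, are uniformly Lipschitz, and share that positive value. Hence (A2) holds after enlarging $B$. Moreover, $|\tilde\ell-m_t|\le B\sqrt{u_t}$ and $|\tilde\ell+m_t|\le2B^{3/2}$, so
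$$
\int\big|\ell_{\rm true}-\alpha-\tfrac12m_t^2\big|\,\pi\le B^{5/2}\sqrt{\tau_t}.
$$
This bounds the evidence error. Divided by the true evidence, it bounds the total variation error of the posterior.

## 6 Discussion

A fixed pool size does not limit the accuracy of BASQ. With the kernel mean as a test function, the one-batch guarantee accumulates over rounds, and with uncertainty sampling it reaches the optimal polynomial order. In the Gaussian setting, convergence survives warping and hyperparameter updates on the whole of $\mathbb R^d$.

The analysis assumes exact sampling and noise-free evaluations, and we report no experiments. The second term of (5) decays slowly when $N/n$ is large, and we do not claim that its dependence on $\rho$ is optimal. Theorems 2(b) and 3(a) show no speed-up in $n$. The constants in Theorem 3(b) depend on the dimension, and the IGB proposal of [1] is not covered.

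## References

1. M. Adachi, S. Hayakawa, M. Jørgensen, H. Oberhauser, M. A. Osborne. Fast Bayesian inference with batch Bayesian quadrature via kernel recombination. NeurIPS, 2022.
2. A. Barron, A. Cohen, W. Dahmen, R. DeVore. Approximation and learning by greedy algorithms. Ann. Statist. 36, 2008.
3. E. Bombieri, J. Pila. The number of integral points on arcs and ovals. Duke Math. J. 59, 1989.
4. A. Deshpande, S. Vempala. Adaptive sampling and fast low-rank matrix approximation. RANDOM, 2006.
5. R. Divan, M. A. Gilles. Convergence rates of randomly pivoted methods for low-rank approximation. arXiv:2609.06287, 2026.
6. M. Dolbeault, D. Krieg, M. Ullrich. A sharp upper bound for sampling numbers in $L_2$. Appl. Comput. Harmon. Anal. 63, 2023.
7. E. N. Epperly. A new analysis of the randomly pivoted Cholesky algorithm. arXiv:2608.20633, 2026.
8. E. N. Epperly, E. Moreno. Kernel quadrature with randomly pivoted Cholesky. NeurIPS, 2023.
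9. T. Gunter, M. A. Osborne, R. Garnett, P. Hennig, S. Roberts. Sampling for inference in probabilistic models with fast Bayesian quadrature. NeurIPS, 2014.
10. S. Hayakawa. Convex-geometric error bounds for positive-weight kernel quadrature. arXiv:2605.05705, 2026.
11. S. Hayakawa, H. Oberhauser, T. Lyons. Positively weighted kernel quadrature via subsampling. NeurIPS, 2022.
12. S. Hayakawa, H. Oberhauser, T. Lyons. Sampling-based Nyström approximation and kernel quadrature. ICML, 2023.
13. F. Huszár, D. Duvenaud. Optimally-weighted herding is Bayesian quadrature. UAI, 2012.
14. S. Iwazaki. Gaussian process upper confidence bound achieves nearly optimal regret in noise-free Gaussian process bandits. arXiv:2502.19006, 2025.
15. M. Kanagawa, P. Hennig. Convergence guarantees for adaptive Bayesian quadrature methods. NeurIPS, 2019.
16. T. Karvonen, G. Santin. Greedy kernel quadrature: entropy-based rates and optimal convergence of sequential Bayesian quadrature. arXiv:2612.30488, 2026.
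17. B. Ya. Levin. *Distribution of Zeros of Entire Functions*. AMS, revised edition, 1980.
18. Y. Li, J. W. Siegel. Entropy-based convergence rates of greedy algorithms. Math. Models Methods Appl. Sci., 2024.
19. S. Neumayer, M. Schäfer, T. Ullrich. Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699, 2026.
20. I. Steinwart, D. Hush, C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. IEEE Trans. Inform. Theory 52, 2006.
21. E. N. Epperly, J. A. Tropp, R. J. Webber. Embrace rejection: kernel matrix approximation by accelerated randomly pivoted Cholesky. SIAM J. Matrix Anal. Appl., 2025.

## A Convergence analysis

### A.1 Proof of Theorem 1

Fix a round with $\mathbb E\epsilon_t^2<\infty$ and condition on the past. Define the kernel
$$L(x,y)=K_0(x,y)+\sqrt{k_1(x)k_1(y)},$$
whose diagonal is $u_t$. The rules $Q_{\rm quad}$ and $Q_{\rm rec}$ give the same double integral of $K_0$. Positivity of the weights and properness give
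$$
(Q_{\rm quad}\otimes Q_{\rm quad})(K_1)\le Q_{\rm quad}(\sqrt{k_1})^2\le Q_{\rm rec}(\sqrt{k_1})^2 .
$$
Hence $(Q_{\rm quad}\otimes Q_{\rm quad})(C_t)\le(Q_{\rm rec}\otimes Q_{\rm rec})(L)$.

Both $\mu_t(x)$ and $L(x,\cdot)$ vanish when $u_t(x)=0$, and $\lambda_tg_t=f$ elsewhere. Separating diagonal and off-diagonal terms therefore yields
$$
\mathbb E(Q_{\rm rec}\otimes Q_{\rm rec})(L)=\Big(1-\frac1N\Big)\iint L\,ff+\frac{\Gamma_t+v_t}N\le v_t+\epsilon_t^2 .
$$
Here we used $\iint K_0\,ff\le v_t$, which holds because $K_1$ is a kernel. Mean matching gives $\mathbb EQ_{\rm quad}(\mu_t)=v_t$.

Apply (1) to $sQ_{\rm quad}$ for a constant $s$ and take full expectations:
$$
\mathbb Ev_{t+1}\le(1-s)^2\,\mathbb Ev_t+s^2\,\mathbb E\epsilon_t^2 .
$$
Minimising over $s$ gives $1/\mathbb Ev_{t+1}\ge1/\mathbb Ev_t+1/\mathbb E\epsilon_t^2$. If $\mathbb E\epsilon_t^2=\infty$, the same inequality follows from $v_{t+1}\le v_t$. Summing over $t$ proves (3). ∎

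### A.2 Proof of Theorem 2

Set $\delta=(15\rho)^{-2}$. We list each batch as $y_1,\dots,y_n$ in the order in which its points were drawn, and write $y_{<j}=(y_1,\dots,y_{j-1})$.

**Lemma 1.** *Suppose that the past determines whether round $t$ is "active". In an active round, suppose that it also determines sets $E_t(y)$ with $\int_{E_t(y)}g_t\le\delta$, depending measurably on tuples $y$ of fewer than $n$ points. Call $y_j$ exceptional if $y_j\in E_t(y_{<j})$.*

*For every selection rule, the probability that there are at least $T$ active rounds, and that the first $T$ of them contain at least $nT/2$ exceptional nodes, is at most $e^{-nT}$.*

*Proof.* Condition on the past in an active round. For a fixed set $I$ of $n$ pool indices, let $b(I)$ be the number of exceptional nodes if $I$ were selected. Reveal these candidates in order. Each is exceptional with conditional probability at most $\delta$, so $\mathbb E\delta^{-b(I)}\le2^n$. The actual number $b_t$ therefore satisfies
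$$
\mathbb E[\delta^{-b_t}\mid\text{past}]\le\sum_I\mathbb E[\delta^{-b(I)}\mid\text{past}]\le\binom Nn2^n\le(2e\rho)^n .
$$
The running product of $\delta^{-b_t}(2e\rho)^{-n}$ over active rounds is thus a nonnegative supermartingale starting at 1. On the stated event it reaches $(15/(2e))^{nT}\ge e^{nT}$. The maximal inequality finishes the proof. ∎

**Lemma 2.** *Let $K$ be a fixed kernel of finite trace, and let $\theta\ge0$ be a random variable. Suppose that, whenever $\theta>0$, the first $T$ pools contain candidates $z_1,\dots,z_q$ such that*
$$\lambda(z_j)\operatorname{var}_K[\ell(z_j)\mid\ell(z_1),\dots,\ell(z_{j-1})]\ge\theta\qquad(1\le j\le q),$$
*where $\lambda(z_j)$ is the weight from the round in which $z_j$ was drawn. Then $\mathbb E\theta\le NT\gamma_q$.*

*Proof.* Number all $NT$ candidates in order, and put
$$\Delta=\sum_{|I|=q}\det K(x_I,x_I)\prod_{i\in I}\lambda(x_i).$$
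A Gram determinant is a product of successive conditional variances, so $\theta^q\le\Delta$.

For fixed $I$, integrate out its last candidate conditionally on everything before it, using $\lambda_tg_t\le f$. This replaces the determinant by a nonnegative deterministic function of the other $q-1$ points. Repeating, the expectation of the $I$-th term is at most
$$\int\det\big(K(x_i,x_j)\big)_{i,j\le q}\prod_{i\le q}f(x_i)\,dx_i=q!\,\gamma_q^q .$$
The equality is Fredholm's identity, obtained from Cauchy–Binet in an eigenbasis. Thus $\mathbb E\Delta\le\binom{NT}q q!\,\gamma_q^q\le(NT\gamma_q)^q$. Jensen's inequality gives the claim. ∎

**Proof of (a).** Let $u_t^y$ be the posterior variance function after also observing the tuple $y$, and put
$$D_t(y)=\{x:u_t^y(x)<u_t(x)/2\}.$$
Declare every round active. Take $E_t(y)=D_t(y)$ if this set has $g_t$-mass at most $\delta$, and $E_t(y)=\emptyset$ otherwise.

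Call a round *fast* if $D_t(y_{<j})$ has mass greater than $\delta$ for some $j$. In a fast round,
$$
\tau_t-\tau_{t+1}\ge\tfrac12\int_{D_t(y_{<j})}u_tf\ge\tfrac12\delta\tau_t .
$$
If at least $T/4$ of the first $T$ rounds are fast, then $\tau_T\le\tau_0e^{-\delta T/8}$.

Suppose instead that fewer than $T/4$ rounds are fast and fewer than $nT/2$ nodes are exceptional. Then at least $q$ nodes are non-exceptional and belong to rounds that are not fast. Each satisfies
$$\lambda_t(y_j)\,u_t^{y_{<j}}(y_j)\ge\tau_t/2\ge\tau_T/2 .$$
Conditioning only on the earlier nodes among these $q$ can only increase the variances. So Lemma 2 applies, with $\theta=\tau_T/2$ on this event and $\theta=0$ off it.

By Lemma 1, the remaining event has probability at most $e^{-nT}$, and on it $\tau_T\le\tau_0$. Altogether,
$$\mathbb E\tau_T\le2NT\gamma_q+\tau_0e^{-\delta T/8}+\tau_0e^{-nT},$$
which implies (4).

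Finally, $\epsilon_t^2\le\tau_t+\tau_t/N\le2\tau_T$ for $t\ge T$. Theorem 1, applied to rounds $T,\dots,2T-1$, gives
$$\mathbb Ev_{2T}\le2\,\mathbb E\tau_T/T, \tag{9}$$
and (5) follows. ∎

**Proof of (b).** Consider a round with $\tau_t>0$. Under $g_t$, the variable $r\lambda_tu_t/\tau_t$ lies in $[0,1]$ and has mean $r$. By Chernoff's bound, $Q_{\rm rec}(u_t)\ge\tau_t/2$ except with conditional probability $e^{-rN/8}$.

When this inequality holds, $Q_{\rm quad}(u_t)\ge\tau_t/2$ and $Q_{\rm quad}(1)\le1/(1-r)$. Some selected node therefore has $u_t\ge(1-r)\tau_t/2$. At that node,
$$
\lambda_tu_t=\frac{u_t}{1-r+ru_t/\tau_t}\ge\frac{\tau_t}{2+r}\ge\frac{\tau_t}3 .
$$
The probability of more than $T/2$ failures in $T$ rounds is at most $2^Te^{-rNT/16}\le e^{-rNT/32}$. Lemma 2 now gives
$$\mathbb E\tau_T\le3NT\gamma_{\lceil T/2\rceil}+\tau_0e^{-rNT/32}.$$
Since $\epsilon_t^2\le\tau_t+\tau_t/(rN)\le2\tau_t$, inequality (9) holds again and proves (6). ∎

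**Proof of (c).** Partition the domain into $24T$ *signal* cells of $f$-mass $1/(48T)$ and $4nT$ *decoy* cells of mass $1/(8nT)$. Put $\zeta=16n/N\le2$. Let the GP equal $\xi_0+\xi_i$ on signal cell $i$ and $\sqrt\zeta\,\xi_j'$ on decoy cell $j$, where all the $\xi$ and $\xi'$ are independent standard normals. Take $\mathbf X_0=\emptyset$, so that $\tau_0=1+\zeta/2\le2$.

*The solver.* In each round use $K_0(x,y)=\mu_t(x)\mu_t(y)/v_t$ and the single test function $\mu_t$. By Cauchy–Schwarz, $C_t-K_0$ is a kernel.

Candidates fall only in unvisited cells. By symmetry, $\mu_t$ and $k_1$ are constant over the unvisited cells of each type. Take any $n$-subset containing each type present in the pool, and share each type's total weight among its selected points. The result is a mean-matching proper recombination. Our solver does this with as few signal points as possible.

*The variance.* During the first $2T$ rounds, unvisited decoy cells have $f$-mass at least $1/4$, and signal cells contribute at most 1 to $\tau_t$. A candidate is therefore a decoy with probability at least $\zeta/(\zeta+4)\ge2n/N$. By Chernoff's bound, a pool has fewer than $n$ decoys with probability at most $e^{-n/4}$. The expected number of signal nodes per round is thus at most $1+ne^{-n/4}<3$.

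By Markov's inequality, with probability at least $1/2$ at most $12T$ signal cells are visited in $2T$ rounds. In that case $\xi_0$ has posterior variance at least $1/(13T)$, and the unvisited signal cells have mass at least $1/4$. Hence $\mathbb Ev_{2T}\ge1/(416T)$.

*The spectrum.* The signal block has rank $24T$ and trace 1. The decoy block has trace $8n/N$. Taking $s=NT$ and using the arithmetic–geometric mean inequality,
$$
(s\gamma_q)^q\le\prod_j(1+s\sigma_j)\le(1+N/24)^{24T}e^{8nT}\le e^{32nT}.
$$
So $N\gamma_q\le e^{128}/T$, which proves (c). ∎

### A.3 Proof of Theorem 3

**Proof of (a).** Suppose $\min_{t<T}V_t>0$, and take one node $z_t$ from each batch. For either proposal, $B^2\lambda_t(z_t)u_t(z_t)\ge V_t$.

A conditional variance is a minimum of quadratic forms in the kernel. It can only increase when we replace $K^{(t)}$ by $\bar K$ or remove observations. Lemma 2 therefore applies to $\bar K$, with $q=T$ and $\theta=B^{-2}\min_{t<T}V_t$. ∎

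Part (b) needs two facts about holomorphic functions. Let $\mathbb B_R$ be the closed ball of radius $R$ about the origin in $\mathbb R^d$. In the rest of this subsection, $\kappa$ denotes constants depending only on $d$ and $B$, which may change between occurrences.

**Lemma 3.** *Let $G$ be entire on $\mathbb C^d$, let $x_0\in\mathbb B_R$, and let $L\ge1$. Suppose $G(x_0)\ne0$ and $|G(z)|\le e^L|G(x_0)|$ for $|z|\le12R$. Then, for $0<\eta\le1/2$, we have $|G|\ge\eta^{\kappa L}|G(x_0)|$ on $\mathbb B_R$ outside a set of relative volume at most $\eta$.*

*Proof.* We use Cartan's estimate [17, Ch. I, Theorem 11]. Let $\phi$ be holomorphic on $|\zeta|\le2e$, with $\phi(0)=1$ and $|\phi|\le e^L$, and let $0<\vartheta\le3e/2$. The estimate says that
$$\log|\phi(\zeta)|\ge-\big(2+\log\tfrac{3e}{2\vartheta}\big)L$$
on $|\zeta|\le1$, outside discs whose radii sum to at most $4\vartheta$.

Apply it to $\phi(\zeta)=G(x_0+2R\zeta\omega)/G(x_0)$ for each real unit vector $\omega$. The excluded part of $[0,1]$ has length at most $8\vartheta$. In polar coordinates about $x_0$, the set where the bound fails has relative volume at most $8d2^d\vartheta$. Take $\vartheta=\eta/(8d2^d)$. ∎

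The second fact is a form of the determinant method of Bombieri and Pila [3].

**Lemma 4.** *Let $x_1,\dots,x_q\in[-R,R]^d$ and $R'\ge4R$. Let $h_1,\dots,h_q$ be holomorphic and bounded by 1 on the polydisc of radius $R'$. If $h_j(x_i)=0$ for $i<j$ and $|h_j(x_j)|\ge e^{-A}$, then*
$$q\le2\Big(1+\frac{2A+d}{\log(R'/(2R))}\Big)^d .$$

*Proof.* Rescale so that $R'=1$. On real points, the Hardy space of the polydisc has kernel $S(x,y)=\sum_{\mathbf a\in\mathbb N_0^d}x^{\mathbf a}y^{\mathbf a}$. Each $h_j$ has norm at most 1 in this space. So $S(\cdot,x_j)$ is at distance at least $e^{-A}$ from the span of its predecessors, and $\det S(x_i,x_j)\ge e^{-2Aq}$.

By Cauchy–Binet, this determinant is the sum of $\det(x_j^{\mathbf a})^2$ over sets of $q$ multi-indices. Put $l=\lfloor(q/2)^{1/d}\rfloor$. At most $q/2$ multi-indices have degree less than $l$, so each such set has total degree at least $ql/2$. Rescaling the points by $1/(2R)$ and using Hadamard's inequality gives
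$$
\det S(x_i,x_j)\le(2R)^{ql}\det S\Big(\frac{x_i}{2R},\frac{x_j}{2R}\Big)\le(2R)^{ql}(4/3)^{dq}.
$$
Thus $l\log(1/(2R))\le2A+d$. Since $q\le2(l+1)^d$, the claim follows. ∎

**Proof of (b).** Put $\Lambda=\log(\rho k)$ and $\nu=n^{1/d}$. Declare round $t$ active if $\tau_t>e^{-k}$. Steps 1–4 concern a single active round.

*Step 1: growth.* With $w=W_t^{-1/2}z$, the functions $\sqrt{a_t}\,e^{-w\cdot w/2}w^{\mathbf a}/\sqrt{\mathbf a!}$ form an orthonormal basis of the RKHS [20]. Their squared moduli sum to $a_te^{2|\operatorname{Im}w|^2}$. By Bessel's inequality, every orthonormal family $(h_i)$ extends to entire functions with
$$\sum_i|h_i(z)|^2\le Be^{2B|\operatorname{Im}z|^2}.$$
We have $u_t=a_t-\sum_ih_i^2$, where $(h_i)$ is an orthonormal basis of the span of the kernel sections at $\mathbf X_t$. Consequently $u_t$, $m_t$, and all the functions $F\pi^{1/p}$ arising from (A3) extend to entire functions $G$ satisfying
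$$|G(z)|\le\kappa e^{\kappa|\operatorname{Im}z|^2}. \tag{10}$$

*Step 2: normalising constants.* The functions $u_t$ and $m_t$ are bounded by $\kappa$ on $\mathbb R^d$, and $\pi$ has Gaussian tails. So a ball $\mathbb B_{R_1}$ with $R_1=\kappa\sqrt k$ contains a point where $u_t\ge e^{-k}/2$ and a point where $|m_t|\ge1/(2B)$.

Apply Lemma 3 to both functions, with $\eta=1/4$ and $L=\kappa k$. On at least half of this ball, $u_t$, $|m_t|$ and $\pi$ all exceed $e^{-\kappa k}$. Every component in (A3) therefore satisfies
$$\int F^p\pi\ge e^{-\kappa k},\qquad\sup_{\mathbb R^d}F\pi^{1/p}\ge e^{-\kappa k}. \tag{11}$$

*Step 3: a density bound.* This is the classical Bernstein–Nikolskii argument. Let $G=F\pi^{1/p}$ and $H=\max_{\mathbb R^d}G$. For real $x$ and a real unit vector $\omega$, (10) and (11) give $|G(x+\zeta\omega)|\le He^{\kappa k}$ on the strip $|\operatorname{Im}\zeta|\le\sqrt k$. The three-lines theorem improves this to $He^{\kappa\sqrt k|\operatorname{Im}\zeta|}$.

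Cauchy's estimate on $|\zeta|=k^{-1/2}$ then gives $|\nabla G|\le\kappa H\sqrt k$ on $\mathbb R^d$. Hence $G\ge H/2$ on a ball of radius $1/(\kappa\sqrt k)$, and every component density $G^p/\int G^p$ is at most $\kappa k^{d/2}$.

*Step 4: exceptional sets.* Since $\log\rho\le k$, we have $\delta\ge e^{-\kappa k}$. By (11), we can fix $R=\kappa\sqrt k\ge R_1$ so that every component gives mass at most $\delta/4$ to the complement of $\mathbb B_R$. By Step 3, a subset of $\mathbb B_R$ of relative volume $\eta=\delta/(\kappa k^d)$ also has mass at most $\delta/4$. Note that $\log(1/\eta)\le\kappa\Lambda$.

For a tuple $y$ of fewer than $n$ points, choose a real polynomial $P_y$ that vanishes on $y$, has degree at most $\nu$ in each variable, and satisfies $\max_{\mathbb B_R}|P_y|=1$. It exists by a dimension count, and Gaussian elimination makes the choice measurable.

Bernstein's growth inequality says that a univariate polynomial of degree at most $\nu$, bounded by 1 on $[-1,1]$, is bounded by $(1+2|z|)^\nu$ on $\mathbb C$. Applying it in each variable gives
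$$|P_y(z)|\le\prod_{i=1}^d\big(1+2\sqrt d\,|z_i|/R\big)^\nu. \tag{12}$$

By Lemma 3, each of the inequalities $|P_y|\ge e^{-\kappa\nu\Lambda}$ and $u_t\ge e^{-\kappa k\Lambda}$ fails on a subset of $\mathbb B_R$ of mass at most $\delta/4$. For suitable constants, define
$$
\begin{aligned}
\mathrm{Near}(y)&=\{x:\ |x|\le R_0,\ \ u_t(x)|P_y(x)|\ge e^{-\kappa(k+\nu)\Lambda}\},\qquad R_0=\kappa\sqrt\Lambda,\\
\mathrm{Far}(y)&=\{x:\ |x|\le R,\ \ u_t(x)|P_y(x)|\ge e^{-\kappa(k+\nu\Lambda)}\}.
\end{aligned}
$$
There are two kinds of component.

- If $F\in\{1,m_t^2\}$, then (A2) bounds its density by $\kappa\pi$. Its mass outside $\mathbb B_{R_0}$ is at most $\delta/4$, so it gives $\mathrm{Near}(y)$ mass at least $1-\delta$.
- If $F\in\{u_t,m_t^2u_t\}$, then (11) bounds its mass on $\{u_t\le s\}$ by $s^pe^{\kappa k}$. This is at most $\delta/4$ when $\log(1/s)$ is a large enough multiple of $k$. So it gives $\mathrm{Far}(y)$ mass at least $1-\delta$.

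The complement $E_t(y)$ of $\mathrm{Near}(y)\cup\mathrm{Far}(y)$ therefore has $g_t$-mass at most $\delta$.

*Step 5: counting.* To a node $y_j$ of an active round $t$, attach the entire function $h=u_tP_{y_{<j}}$. It vanishes at every earlier node: $u_t$ vanishes on previous batches whatever the hyperparameters, and the polynomial vanishes on the earlier part of the current batch.

For nodes in $\mathrm{Far}(y_{<j})$, take $R'=4R$. By (10) and (12), $|h|\le e^{\kappa(k+\nu)}$ on that polydisc. After normalising $h$, Lemma 4 bounds the number of these nodes over the entire run by $\kappa(k+\nu\Lambda)^d$.

For nodes in $\mathrm{Near}(y_{<j})$, use the radii $R_0$ and $R'=4R_0\sqrt k$. Now $|h|\le e^{\kappa(k+\nu)\Lambda}$ on the polydisc, and $\log(R'/(2R_0))\ge\frac12\log k$. Lemma 4 bounds their number by $\kappa\big((k+\nu)\Lambda/\log k\big)^d$.

Since $\Lambda\ge\log k\ge\log2$, the active rounds contain at most
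$$\kappa\Lambda^d\big(n+k^d/\log^dk\big)$$
non-exceptional nodes in total. If the constant in (7) is large enough, this is at most $nT/2$. The existence of $T$ active rounds would then force at least $nT/2$ exceptional nodes in the first $T$ of them. By Lemma 1, this has probability at most $e^{-nT}$. ∎

### A.4 Eigenvalue decay and Gaussian rates

**Polynomial decay.** For every $s>0$, we have $(s\gamma_q)^q\le\prod_j(1+s\sigma_j)$. If $\sigma_j\le Aj^{-\beta}$ with $\beta>1$, take $s=q^\beta/A$. Then
$$\sum_j\log(1+s\sigma_j)\le q\int_0^\infty\log(1+x^{-\beta})\,dx .$$
The integral is finite, so $\gamma_q=\mathcal O(q^{-\beta})$.

**Proof of (8).** Take $k=c(nT)^{1/d}$ with $0<c\le1$. Once $nT$ exceeds a constant,
$$k\ge2+\log\rho,\qquad\log k\ge\frac{\log(nT)}{2d},\qquad\log(\rho k)\le(b+1)\log(nT).$$
The right side of (7) is then at most
$$\kappa(b+1)^d\log^d(nT)+\kappa\big(2d(b+1)c\big)^dT.$$
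This is at most $T$ for small $c$ and large $\kappa'$. With a fixed kernel, $\tau_t$ is nonincreasing and at most $B$. Theorem 3(b) thus gives $\mathbb E\tau_T\le e^{-k}+Be^{-nT}$. Use $V_T\le B^3\tau_T$, and enlarge $\kappa'$ to cover bounded $nT$. ∎

**Optimality of the exponent.** We use a standard fooling-function argument. Fix a squared exponential kernel $K$ with parameters $a,W$, and any $m\ge1$ nodes. Let $l=\lfloor m^{1/d}\rfloor+1$. Since $l^d>m$, some
$$U(x)=\sum_{\mathbf j\in\{0,\dots,l-1\}^d}b_{\mathbf j}e^{i\,\mathbf j\cdot x/\sqrt l},\qquad\sum_{\mathbf j}|b_{\mathbf j}|^2=1,$$
vanishes at all the nodes. Put $h=|U|^2K(\cdot,0)\ge0$.

By the Fourier description of the complexified RKHS, $e^{i\omega\cdot x}K(x,0)$ has norm $\sqrt a\,e^{\omega^\top W\omega/2}$. Hence $\|h\|\le e^{\mathcal O(l)}$. Parseval's identity on a period cube centred at the origin gives $\int h\pi\ge e^{-\mathcal O(l)}$. As $h$ vanishes at the nodes, the posterior variance of the integral is at least
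$$\Big(\int h\pi\Big)^2\Big/\|h\|^2\ge\exp\big(-\mathcal O(m^{1/d})\big).\qquad∎$$
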